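# PROJECTIONS OF COMPLEMENTARY CONES AND THE LIMITS OF SEPARATION THEOREMS FOR P-MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every hyperplane through the origin strictly separates one of the $n$ complementary pairs of a P-matrix. This property passes to the *shadows* of the pairs, their images under linear maps onto $R^k$. We ask how far separation properties determine the shadows. If $k\le 2$ or $k=n$, the separation property characterizes them. For all $3\le k<n$ we prove three negative results. A shadow and a non-shadow can be split by hyperplanes in exactly the same ways. A family of pairs can fail to be a shadow although all its projections to lower dimensions are shadows. Finally, there is a nonempty open set of families that have the separation property but cannot be lifted even to $R^{k+1}$ without losing it.

KEYWORDS: Linear Complementarity Problem, Complementary Cones, Separation Property, P-matrix, Matrix Interpolation, Oriented Matroid.

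## 1. INTRODUCTION

Let $M$ be a real square matrix of order $n$ and let $q\in R^n$. The LCP $(q,M)$ asks for a solution of

$$w-Mz=q,\qquad w,z\ge 0,\qquad w^Tz=0. \tag{1}$$

Equivalently, one must choose a column from each complementary pair $\{I_{.j},-M_{.j}\}$ so that the cone of the chosen columns contains $q$. These cones partition $R^n$ exactly when $M$ is a *P-matrix*, that is, when all its principal minors are positive [9].

Murty [7] proved two higher order separation theorems for the pairs of a P-matrix. Both follow from the sign nonreversal theorem [3,5], which in geometric form reads:

(S) *Every hyperplane through the origin strictly separates at least one pair.*

He used these theorems to obtain a descent algorithm for (1). If the point $p$ nearest to $q$ in the current cone is not $q$, the hyperplane with normal $q-p$ strictly separates some pair. The current vector of that pair is not used in representing $p$, and exchanging it for its complement gives a cone closer to $q$.

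This argument does not need the number of pairs to equal the dimension. It works for any $n$ pairs in $R^k$ satisfying (S). The obvious examples are the images of the complementary pairs of a P-matrix under a linear map onto $R^k$, which we call *shadows*. A shadow records how the pairs lie around a subspace of codimension $k$, and (S) is a complete description of the shadows with $k=1$.

This suggests a question. Do subspaces of higher codimension obey laws of their own, or does the hierarchy of separation theorems stop? More precisely, is there a $d$ such that a family of pairs is a shadow whenever all its projections of dimension at most $d$ are shadows?

We show that dimension two adds nothing to (S) (Theorem 1), but that every dimension $k\ge3$ adds a new condition as soon as $n>k$ (Theorem 3). So no such $d$ exists. For $3\le k<n$, shadows cannot be characterized by any statement about which vectors lie on which sides of hyperplanes through the origin (Theorem 2). In the same range, some families satisfying (S) are not projections of any family of higher dimension satisfying (S) (Theorem 4).

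Recognizing a shadow amounts to deciding whether a P-matrix can take prescribed values on $k$ independent vectors. Interpolation problems of this kind were studied by Johnson and Smith [6] for one vector and by Pinkus [8] for several. The latter is the closest earlier work, and we claim neither the interpolation problem nor its elementary cases $k=1$ and $k=n$. We could consult only the opening of [8], so we cannot exclude overlap on the bare question of when (S) is sufficient. We know of no earlier results of the kinds given in Theorems 2–4.

For positive definite matrices, not necessarily symmetric, the hierarchy does stop at $d=1$. By the law of inertia, every subspace of $R^n\times R^n$ on which $x^Ty$ is positive definite lies in one of dimension $n$; see [11] for the monotone version. The sign patterns of the unprojected pairs also determine whether $M$ is a P-matrix, a fact on which the theory of P-matroids rests [4,10]. Our results show that the first fact has no analogue for P-matrices, and that the second does not survive projection.

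## 2. SHADOWS OF DIMENSION AT MOST TWO

A *family* of $n$ pairs in $R^k$ is given by two $n\times k$ matrices $X,Y$ with rows $x_j,y_j$. Its $j$th pair consists of the vectors $x_j$ and $-y_j$. We regard the rows as linear forms on $R^k$ and record the pair as $(x_j,y_j)$. The hyperplane with normal $u$ strictly separates this pair exactly when its *product* $x_j(u)y_j(u)$ is positive.

The family is *separated* if it satisfies (S), that is, if some product is positive at each $u\ne0$. This forces $X$ to have rank $k$. By compactness of the unit sphere, the separated families form an open set.

The image of the complementary pairs of $M$ under the map $X^T$ is the family $(X,M^TX)$. Transposition preserves P-matrices, so $(X,Y)$ is a shadow exactly when

$$\operatorname{rank}X=k\quad\text{and}\quad Y=MX\ \text{ for some P-matrix } M. \tag{2}$$

A *projection* of a family is obtained by restricting all its forms to a nonzero subspace. The original family is then a *lift* of the projection. Projections of separated families are separated, and projections of shadows are shadows. We write $M[T]$ for the principal submatrix of $M$ on the index set $T$.

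The sign nonreversal theorem [3,5] states that $M$ is a P-matrix if and only if every $x\neq0$ has an index $j$ with $x_j(Mx)_j>0$.

**LEMMA 1:**

(a) A family of $n$ pairs is a shadow if and only if it has a separated lift to $R^n$.

(b) If some of the pairs of a family in $R^k$ form a shadow in $R^k$, the whole family is a shadow.

(c) Appending the pair $(0,0)$, or a pair $(v,v)$ in a new variable $v$, does not affect whether a family is a shadow.

**PROOF:** (a) If (2) holds, $(I,M)$ is a separated lift. Conversely, if $(\hat X,\hat Y)$ is a separated lift to $R^n$, then $\hat X$ is invertible and $\hat Y\hat X^{-1}$ is a P-matrix satisfying (2).

(b) Let $T$ index these pairs, and let $N$ be a P-matrix for them. The forms $x_i$, $i\in T$, span all forms on $R^k$. For $j\notin T$, express $y_j-x_j$ in terms of them. This gives (2) with a matrix $\begin{pmatrix}N&0\\ C&I\end{pmatrix}$, which is a P-matrix.

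(c) A matrix for the old family extends by a diagonal entry 1. Given a matrix for the new family, delete its last row and column, setting $v=0$ in the second case. Both operations preserve the rank condition. ∎

In particular, a separated family with $k=n$ is a shadow. By (a), being a shadow is also unaffected by exchanging $x_j$ with $y_j$, negating both, or multiplying either by a positive number.

**THEOREM 1:** Every separated family in $R^1$ or $R^2$ is a shadow.

**PROOF:** By Lemma 1(b) we may assume that no proper subfamily is separated. In $R^1$ this leaves one pair, with $y_1$ a positive multiple of $x_1$, and we are done.

In $R^2$, put $u=(\cos\theta,\sin\theta)$. Each product is positive somewhere, so the operations just described bring the pairs to the form

$$x_j=\sin(\theta-\alpha_j),\quad y_j=\sin(\beta_j-\theta),\qquad 0\le\alpha_j<\pi,\quad 0<\beta_j-\alpha_j\le\pi .$$

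The $j$th product is positive exactly on the open arc $(\alpha_j,\beta_j)$ of the circle $R/\pi Z$. These arcs cover the circle, so $n\ge2$. By minimality none contains another. We may therefore assume $\alpha_1<\dots<\alpha_n$, and we put $\alpha_{n+1}=\alpha_1+\pi$ and $x_{n+1}=-x_1$.

We have $\alpha_{j+1}<\beta_j$. Otherwise an arc covering $\alpha_{j+1}$, which must begin at or before $\alpha_j$, would properly contain the $j$th arc. Next,

$$\sin(\alpha_{j+1}-\alpha_j)\,y_j=\sin(\beta_j-\alpha_{j+1})\,x_j-\sin(\beta_j-\alpha_j)\,x_{j+1},$$

as one checks at $\theta=\alpha_j$ and $\theta=\alpha_{j+1}$. Hence $y_j=\lambda_jx_j-\mu_jx_{j+1}$ with $\lambda_j>0$ and $\mu_j\ge0$.

Thus $Y=MX$, where $M$ has diagonal entries $\lambda_j$, entries $-\mu_j$ in positions $(j,j+1)$ for $j<n$, the entry $\mu_n$ in position $(n,1)$, and zeros elsewhere. Each proper principal minor is a product of $\lambda_j$'s, and $\det M=\prod\lambda_j+\prod\mu_j>0$. ∎

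## 3. SEPARATION PATTERNS DO NOT DETERMINE SHADOWS

The *separation pattern* of a family is the set of sign vectors

$$\{(\operatorname{sign}Xu,\operatorname{sign}Yu):u\in R^k\}.$$

It lists all the ways in which a hyperplane through the origin splits the $2n$ vectors. When the vectors span $R^k$, it is determined by the signs of their $k\times k$ determinants: the chirotope of an oriented matroid determines its covectors [1, Chapter 3].

**THEOREM 2:** Let $3\le k<n$. There are two separated families of $n$ pairs in $R^k$ with the same separation pattern, exactly one of which is a shadow.

**PROOF:** By Lemma 1(c) it suffices to treat $k=3$, $n=4$, since we can append the same pairs to both families. Write $u=(a,b,c)$. For $0<\varepsilon<1/2$, let $F_\varepsilon$ consist of the pairs

$$(a+c,\ b-c),\quad (a-c,\ b+c),\quad (c-a+b,\ c+a-b),\quad (a-\varepsilon b,\ \varepsilon a-b).$$

*The pattern does not depend on $\varepsilon$.* The first six forms are $\pm(c+\alpha a+\beta b)$ for six distinct points $(\alpha,\beta)\in\{-1,0,1\}^2$. A determinant of three of them is constant. A determinant involving both forms of the last pair is $\pm(1-\varepsilon^2)$. One involving exactly one of them equals $i+\varepsilon i'$, where $i,i'$ are integers of absolute value at most 2, not both zero. So every determinant has constant sign on $0<\varepsilon<1/2$.

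*$F_\varepsilon$ is a shadow if $\varepsilon>1/3$.* Use four variables $a,b,c_1,c_2$. Replace the first two pairs by

$$(a+c_1,\ b-c_2),\qquad(a-c_1,\ b+c_2),$$

and keep the last two, with $c=(c_1+c_2)/2$. On the subspace $c_1=c_2$ this is $F_\varepsilon$. By Lemma 1(a) it is enough to show that this lift is separated.

Suppose that all four products are nonpositive. The sum of the first two, the third, and the fourth give respectively

$$c_1c_2\ge ab,\qquad |c|\le|a-b|,\qquad \varepsilon(a^2+b^2)\le(1+\varepsilon^2)ab .$$

If $a=b=0$, these force $c_1=c_2=0$. Otherwise $ab>0$. After negating the whole vector if necessary, we have $a,b>0$ and $\varepsilon\le a/b\le1/\varepsilon$.

Negating $(c_1,c_2)$ only exchanges the first two products, so we may also assume $c_1,c_2>0$. Those two products then give $c_2\ge b$ and $c_1\ge a$. Hence $|a-b|\ge(a+b)/2$. This means $a/b\ge3$ or $a/b\le1/3$, a contradiction.

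*$F_{1/3}$ is not a shadow.* Multiply both forms of the last pair by 3. Then $Y=M^0X$ and $\varphi^TX=0$, where

$$M^0=\begin{pmatrix}4&3&-2&-3\\-1&0&2&1\\-2&-2&1&2\\-4&-4&0&3\end{pmatrix},\qquad \varphi=\begin{pmatrix}3\\1\\-2\\-2\end{pmatrix}.$$

Since $X$ has rank 3, every solution of $Y=MX$ has the form $M=M^0+p\varphi^T$ with $p\in R^4$. Direct expansion gives

$$\begin{aligned}
\det M[\{2\}]&=p_2, & \det M[\{1,3\}]&=-p_1-2p_3,\\
\det M[\{1,4\}]&=p_1+p_4, & \det M[\{2,3,4\}]&=-p_2+2p_3-p_4 .
\end{aligned}$$

These four principal minors sum to zero, so $M$ is not a P-matrix.

The required families are $F_{2/5}$ and $F_{1/3}$. The second is separated because it has the same pattern as the first. ∎

## 4. EVERY HIGHER DIMENSION ADDS A CONDITION

The obstruction just found was a set of principal minors with sum zero. We now construct such obstructions so that they disappear on every proper subspace.

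**LEMMA 2:** Let $M^0$ have order $n\ge 3$, and let $S_1,\dots,S_n$ be distinct nonempty index sets. Suppose that each $M^0[S_i]$ has rank $|S_i|-1$, and that all other principal minors are positive. Let $r_i$ and $l_i$ be nonzero right and left null vectors of $M^0[S_i]$, extended by zeros to $R^n$. Assume that

i) $r_1,\dots,r_n$ are linearly independent;

ii) $l_1,\dots,l_n$ satisfy exactly one nontrivial linear relation up to scale, and all its coefficients are nonzero.

Then there is a hyperplane $U$ through the origin such that no P-matrix agrees with $M^0$ on $U$, while on each proper subspace of $U$ some P-matrix agrees with $M^0$.

**PROOF:** Scale the $l_i$ so that $\sum l_i=0$. Then scale the $r_i$ so that the adjugate of $M^0[S_i]$, extended by zeros, equals $r_il_i^T$. By i) there is a vector $\varphi$ with $\varphi^Tr_i=1$ for all $i$. Let $U=\varphi^\perp$.

A matrix agreeing with $M^0$ on $U$ has the form $M^0+p\varphi^T$. The formula for the determinant of a rank one update gives

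$$\det (M^0+p\varphi^T)[S_i]=(\varphi^Tr_i)(l_i^Tp)=l_i^Tp .$$

These $n$ minors sum to zero, which proves the first assertion.

Every proper subspace of $U$ lies in $U\cap\psi^\perp$ for some $\psi$ that is not a multiple of $\varphi$. By i), the numbers $\delta_i=\psi^Tr_i$ are not all equal. For $E=p\varphi^T+p'\psi^T$ we have

$$\frac{d}{dt}\Big|_{t=0}\det(M^0+tE)[S_i]=l_i^TEr_i=l_i^Tp+\delta_i\,l_i^Tp'. \tag{3}$$

The linear map sending $(p,p')$ to these $n$ numbers is onto. Indeed, if $\gamma$ is orthogonal to its image, then $\sum\gamma_il_i=\sum\gamma_i\delta_il_i=0$. By ii), both $\gamma_i$ and $\gamma_i\delta_i$ are independent of $i$, which forces $\gamma=0$.

Choose $p,p'$ so that all the derivatives (3) equal 1. For small $t>0$, the matrix $M^0+tE$ is a P-matrix, and it agrees with $M^0$ on $U\cap\psi^\perp$. ∎

**LEMMA 3:** For every $n\ge5$, some matrix satisfies the hypotheses of Lemma 2 with

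$$S_i=\{i,i+1\}\quad(i<n),\qquad S_n=\Delta=\{1,3,n\}.$$

**PROOF:** Let $e$ denote a vector of ones. Let $\mathcal K$ be the linear space of skew-symmetric matrices $K$ of order $n$ with

$$K_{i,i+1}=0\quad(i<n),\qquad K_{13}+K_{3n}=K_{1n}. \tag{4}$$

For a nonempty index set $T$,

$$\det(ee^T+K)[T]=\det K[T]+e^T\operatorname{adj}(K[T])\,e=f_T(K)^2 .$$

Here $f_T$ is the Pfaffian of $K[T]$ if $|T|$ is even, and the Pfaffian of $\begin{pmatrix}K[T]&e\\-e^T&0\end{pmatrix}$ if $|T|$ is odd. In both cases $f_T$ is a signed sum, over the matchings of $T$ with $\lfloor|T|/2\rfloor$ edges, of the products of the corresponding entries of $K$.

We claim that $f_T$ is not identically zero on $\mathcal K$ if $T$ is none of the $S_i$. First, such a set $T=\{i_1<\dots<i_s\}$ has a matching of the required size in which no edge joins consecutive integers. This is clear for $s\le2$. For $s\ge3$, join $i_h$ to $i_{h+\lceil s/2\rceil}$ for $h\le\lfloor s/2\rfloor$.

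If $T$ contains $\Delta$, we can require the matching to cover $\Delta$. This is automatic for even $s$. For odd $s$ we have $s\ge5$, and we discard an element outside $\Delta$ before applying the construction.

Put $K_{ij}=1=-K_{ji}$ on the edges $i<j$ of this matching, and zero elsewhere. The matching uses at most one edge of the triangle $\Delta$. If it uses one, give a second edge of the triangle the value $\pm1$ that restores (4). This extra edge either leaves $T$ or joins two matching edges into a path on four vertices. In neither case does it create a second matching of the required size in $T$. So $f_T(K)=\pm1$, proving the claim.

We can therefore fix $K\in\mathcal K$ for which all principal minors of $ee^T+K$, apart from those on the $S_i$, are positive. In particular $K_{13},K_{3n},K_{1n}$ are nonzero. By (4) there are distinct numbers $\kappa_1,\kappa_3,\kappa_n$ with $K_{ij}=\kappa_i-\kappa_j$ for $i,j\in\Delta$.

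Obtain $M^0$ from $ee^T+K$ by replacing the entries in positions $(1,n)$ and $(3,n)$ by $1+\theta K_{1n}$ and $1+\theta K_{3n}$. Take $\theta\ne1$ close enough to 1 that the positive minors stay positive.

For $i<n$, the matrix $M^0[S_i]$ consists of ones, so we may take $r_i=l_i=I_{.i}-I_{.i+1}$. These $n-1$ vectors form a basis of $e^\perp$. With $\kappa=(\kappa_1,\kappa_3,\kappa_n)^T$, the columns of $M^0[\Delta]$ are

$$(1-\kappa_1)e+\kappa,\qquad(1-\kappa_3)e+\kappa,\qquad(1-\theta\kappa_n)e+\theta\kappa .$$

The first two are independent, so the rank is 2.

A nonzero right null vector $(\rho_1,\rho_3,\rho_n)$ has $\rho_n\ne0$ and $\rho_1+\rho_3+\theta\rho_n=0$. Its coordinate sum is $(1-\theta)\rho_n\ne0$. Hence $r_n\notin e^\perp$, which gives i).

The left null vector is $(\kappa_3-\kappa_n,\ \kappa_n-\kappa_1,\ \kappa_1-\kappa_3)$. Therefore

$$l_n=(\kappa_3-\kappa_n)(l_1+l_2)+(\kappa_3-\kappa_1)(l_3+\dots+l_{n-1}),$$

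which gives ii). ∎

**THEOREM 3:** Let $3\le k<n$. There is a separated family of $n$ pairs in $R^k$ that is not a shadow, although each of its projections of dimension less than $k$ is a shadow.

**PROOF:** By appending pairs $(0,0)$ it suffices to treat $n=k+1$. For $k=3$, take $F_{1/3}$ and apply Theorem 1 to its projections.

For $k\ge4$, take $M^0$ from Lemma 3 and $U$ from Lemma 2. Let the columns of $X$ be a basis of $U$, and put $Y=M^0X$. By Lemma 2 and (2), this family is not a shadow, but all its lower dimensional projections are. It is separated because its projections of dimension one are separated. ∎

## 5. FAMILIES THAT CANNOT BE LIFTED

A separated family that is not a shadow has no separated lift to $R^n$. It might still be possible to lift it part of the way when $n$ is much larger than $k$. We show that even one step can be impossible.

The proof makes certain linear relations persist in a limit of lifts, and then shows that these relations force the limit to be flat. The second step is a familiar type of argument in scene analysis; see [2].

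**THEOREM 4:** Let $3\le k<n$. There is a nonempty open set of separated families of $n$ pairs in $R^k$, none of which has a separated lift to $R^{k+1}$.

**PROOF:** First let $k=3$ and $n=m+3$, where $m\ge1$. Choose

$$0=t_0<t_1<\dots<t_{m-1}<1,\qquad t_m=t_{m-1}+2 .$$

For $j=1,\dots,m$ put $s_j=(t_j+t_{j-1})/2$, $d_j=(t_j-t_{j-1})/2$, and

$$f_j=a-s_jb+d_jc,\qquad g_j=a-s_jb-d_jc .$$

Thus $s_1=d_1$, $d_m=1$, and $s_{j+1}-s_j=d_j+d_{j+1}$. Let $G$ be the family

$$(a+c,\ b-c),\quad(a-c,\ b+c),\quad(a,\ -b),\quad(f_j,\ -g_j)\ \ (j=1,\dots,m).$$

The product of $(f_j,-g_j)$ is $d_j^2c^2-(a-s_jb)^2$.

*Step 1: $G$ is a limit of separated families.* We claim that at each $u=(a,b,c)\ne0$, some pair has nonnegative product without both its forms vanishing.

If $a=b=0$, use $(f_1,-g_1)$. If $ab\le0$ and $(a,b)\ne0$, use $(a,-b)$. In the remaining case, the symmetries $u\mapsto-u$ and $c\mapsto-c$ let us assume $a,b>0$ and $c\ge0$. If $b\ge c$, use the first pair, and if $a\ge c$, use the second.

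We are left, after scaling, with $c=1$ and $0<a,b<1$. Consider the intervals $[s_jb-d_j,\ s_jb+d_j]$. The first begins below 0 and the last ends above 1. Each begins before the preceding one ends, because $(d_j+d_{j+1})(b-1)<0$. So one of them contains $a$. The corresponding pair has nonnegative product and $f_j-g_j=2d_j\neq0$. This proves the claim.

Now replace each pair $(x,y)$ of $G$ by $(x+\eta y,\ y+\eta x)$. Its product becomes $(1+\eta^2)xy+\eta(x^2+y^2)$. By the claim, the new family is separated for every $\eta>0$.

*Step 2: relations that persist.* Let $L=\{(Xu,Yu):u\in R^3\}$ be the three-dimensional subspace of $R^n\times R^n$ defined by $G$. Let

$$N=\{(x,y):x_jy_j<0\text{ for all }j\}.$$

Suppose that a four-dimensional subspace $\hat L\supset L$ is disjoint from $N$. Parametrize it by $(u,w)\in R^3\times R$, so that each form $z$ of $G$ lifts to $\hat z=z(u)+h(z)w$. We also write $h(-z)=-h(z)$.

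Call $u$ *critical* if exactly three pairs have product zero at $u$, only one form of each of these pairs vanishes there, and all other products are negative. Suppose the three vanishing forms $z_1,z_2,z_3$ satisfy a relation $\sum\lambda_iz_i=0$ that is unique up to scale. Then

$$\textstyle\sum\lambda_ih(z_i)=0. \tag{5}$$

Otherwise $\hat z_1,\hat z_2,\hat z_3$ would be independent. Let $z_i'$ be the other form in the pair of $z_i$, and choose $v\in R^4$ with $\hat z_i(v)=-z_i'(u)$ for $i=1,2,3$. For small $\tau>0$, all products would be negative at $(u,0)+\tau v$, contradicting $\hat L\cap N=\emptyset$.

*Step 3: $\hat L$ does not exist.* Put $f_0=g_0=a$ and $d_0=0$. The following points are critical. Beside each is the unique relation among its three vanishing forms.

| | Point | Relation |
|---|---|---|
| (A) | $(1,0,0)$ | $(b-c)+(b+c)=2b$ |
| (B) | $(t_j,1,1)$, $\ 0\le j<m$ | $g_j-f_{j+1}=(d_j+d_{j+1})(b-c)$ |
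| (C) | $(t_j,1,-1)$, $\ 0\le j<m$ | $f_j-g_{j+1}=(d_j+d_{j+1})(b+c)$ |
| (D) | $(1,0,1)$ | $g_m=(a-c)-s_mb$ |
| (E) | $(0,1,0)$ | $(a+c)+(a-c)=2a$ |

By inspection, no pair has both forms zero at any of these points. The remaining products are negative, as follows.

- In (A) and (E), the product of $(f_i,-g_i)$ is $-1$ and $-s_i^2$, respectively.
- In (B) and (C), one of the first two products is zero and the other is $2(t_j-1)<0$. The third is $-t_j$, which is negative unless $j=0$. The product of $(f_i,-g_i)$ is $-(t_j-t_{i-1})(t_j-t_i)$, which is negative unless $i\in\{j,j+1\}$.
- In (D), the first product is $-2$, and the product of $(f_i,-g_i)$ is $d_i^2-1<0$ for $i<m$.

The forms $a$, $b$, $b-c$ are independent. Replacing $u$ by $u+wu_0$ for a suitable $u_0$, we may assume $h(a)=h(b)=h(b-c)=0$.

Now apply (5) to the table. Row (A) gives $h(b+c)=0$. Rows (B) and (C) give $h(f_j)=h(g_j)=0$ for all $j$, by induction. Row (D) gives $h(a-c)=0$, and row (E) gives $h(a+c)=0$. Hence $\hat L=L$, a contradiction.

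*Step 4: passing to nearby families.* Suppose that families converging to $G$ had separated lifts to $R^4$. These lifts define four-dimensional subspaces disjoint from $N$. By compactness of the Grassmannian, a subsequence converges. Its limit contains $L$, and is disjoint from $N$ because $N$ is open. This contradicts Step 3.

So some open neighborhood of $G$ contains no family with a separated lift to $R^4$. By Step 1, the separated families in that neighborhood form a nonempty open set $\Omega$. This proves the theorem for $k=3$.

*Step 5: general $k$.* Take a family in $\Omega$ with $n-k+3$ pairs, and append $k-3$ pairs $(v_i,v_i)$ in new variables. The result is separated, and so is every sufficiently close family $H$.

In such an $H$, the $x$-forms of the last $k-3$ pairs are independent. Their common kernel $W$ has dimension three, with coordinates $(a,b,c)$. If $H$ is close enough, the other pairs restricted to $W$ form a family in $\Omega$.

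Suppose $H$ had a separated lift to $R^{k+1}$. The common kernel of the same $k-3$ lifted forms would be a four-dimensional space containing $W$. The last $k-3$ products vanish on it, so the other pairs would form a separated family there. This would be a separated lift of a member of $\Omega$ to $R^4$, which is impossible. ∎

Call a subspace of $R^n\times R^n$ *nonreversing* if each of its nonzero vectors $(x,y)$ has $x_jy_j>0$ for some $j$. The nonzero nonreversing subspaces are those defined by separated families, and those of dimension $n$ are the graphs of P-matrices.

**COROLLARY:** For $n\ge3$, the dimensions of the inclusion-maximal nonreversing subspaces of $R^n\times R^n$ are exactly $3,4,\dots,n$.

**PROOF:** By Theorem 1, a nonreversing subspace of dimension at most two lies in the graph of a P-matrix. Such graphs are maximal and have dimension $n$. Theorem 4 supplies each dimension from 3 to $n-1$. ∎

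Murty's descent algorithm finds a complementary cone containing $q$ for every separated family. For all $3\le k<n$, it therefore applies to families that are not projections of the pairs of any P-matrix. We leave open the complexity of recognizing shadows when $k\ge3$ is fixed and $n$ grows.

## References

1. A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. M. Ziegler, *Oriented Matroids*, second edition, Cambridge University Press (1999).

2. S. Dewar, E. Liwski, S. Lundqvist and F. Mohammadi, "Matroid Liftability and Oxley–Wang Derived Matroids, with Connections to Scene Analysis", arXiv:2610.01854 (2026).

3. M. Fiedler and V. Pták, "On Matrices with Non-positive Off-diagonal Elements and Positive Principal Minors", Czechoslovak Mathematical Journal, 12 (1962) pp. 382–400.

4. J. Foniok, K. Fukuda and L. Klaus, "Combinatorial Characterizations of K-matrices", arXiv:0911.2171 (2009).

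5. D. Gale and H. Nikaido, "The Jacobian Matrix and Global Univalence of Mappings", Mathematische Annalen, 159 (1965) pp. 81–93.

6. C. R. Johnson and R. L. Smith, "Linear Interpolation Problems for Matrix Classes and a Transformational Characterization of M-matrices", Linear Algebra and Its Applications, 330 (2001) pp. 43–48.

7. K. G. Murty, "Higher Order Separation Theorems and a Descent Algorithm for P-matrix LCPs", Technical Report 84-5, Department of Industrial and Operations Engineering, The University of Michigan (1984).

8. A. Pinkus, "Interpolation by Matrices", Electronic Journal of Linear Algebra, 11 (2004) pp. 281–291.

9. H. Samelson, R. M. Thrall and O. Wesler, "A Partition Theorem for Euclidean n-space", Proceedings of the American Mathematical Society, 9 (1958) pp. 805–807.

10. M. J. Todd, "Complementarity in Oriented Matroids", SIAM Journal on Algebraic and Discrete Methods, 5 (1984) pp. 467–485.

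11. X. Wang and L. Yao, "Maximally Monotone Linear Subspace Extensions of Monotone Subspaces: Explicit Constructions and Characterizations", arXiv:1103.1409 (2011).
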